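# A Comparison Theorem for Gaussian Data Sources and its Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized convex Gaussian min-max theorem of Akhtiamov, Bosch, Ghane, Varma and Hassibi evaluates a given convex problem whose data come from several Gaussian sources. We ask when one allocation of samples among the sources is better than another for all problems at once. For covariances $\Sigma_\ell$ and sampling proportions $a_\ell$, the answer is that the matrices $\sum_\ell a_\ell\Sigma_\ell/(1+\operatorname{Tr}\Sigma_\ell D)$ must be ordered for every positive semi-definite $D$. The classical Fisher information criterion is the case $D=0$. Our condition gives a comparison inequality between two primary optimizations, with arbitrary non-convex constraints and regularizers. It also implies that every regression estimator for one allocation can be matched, at every parameter value, by an estimator for the other, up to an error that vanishes uniformly in the dimension. When the condition fails, both conclusions fail in proportional dimension. As applications, we compute the exact sample cost of replacing, pooling or splitting sources.

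## I. Introduction and Motivation

Let $\Sigma_1,\dots,\Sigma_k$ be $d\times d$ positive semi-definite (PSD) matrices, which we call *sources*, and let $a\in\mathbb R_+^k$ be an *allocation*. Take independent matrices $G_\ell\in\mathbb R^{\lfloor a_\ell n\rfloor\times d}$ with i.i.d. $\mathcal N(0,1)$ entries, and stack the blocks $G_\ell\Sigma_\ell^{1/2}$ into a matrix $X_a$. A set $\mathcal S$ and a function $\psi$ then define the primary optimization

$$
\Phi_a=\min_{w\in\mathcal S}\max_{v}\ \frac2{\sqrt n}\sum_{\ell=1}^k v_\ell^TG_\ell\Sigma_\ell^{1/2}w-\|v\|^2+\psi(w)
=\min_{w\in\mathcal S}\ \frac1n\|X_aw\|^2+\psi(w).
$$

Akhtiamov et al. [1] extended the convex Gaussian min-max theorem (CGMT) to this Gaussian process. They used it to compute the error of convex estimators in multi-source regression, where one observes

$$
Y_a=(X_a,\ X_a\theta+z),\qquad z\sim\mathcal N(0,I).
$$

Their formulas can rank two allocations $a$ and $b$ once the signal, the losses and the regularizer are specified. Data are often collected before these are known. This suggests a question: *when is $a$ at least as good as $b$, whatever the problem turns out to be?*

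For fixed $d$ and large $n$, one compares the Fisher information matrices $\sum_\ell a_\ell\Sigma_\ell$ and $\sum_\ell b_\ell\Sigma_\ell$. This rule fails in high dimensions, where even $\Sigma_1\succeq\Sigma_2$ does not make the first source preferable. We show that the right object is the function

$$
\mathcal I_a(D)=\sum_{\ell=1}^k\frac{a_\ell\Sigma_\ell}{1+\operatorname{Tr}\Sigma_\ell D},\qquad D\succeq0.
$$

Informally, $D$ is the covariance of the part of $\theta$ that has not been learned. That part acts as extra noise of variance $\operatorname{Tr}\Sigma_\ell D$, which differs between sources. For $0<r\le\infty$, we write

$$
a\trianglerighteq_r b\quad\text{if}\quad \mathcal I_a(D)\succeq\mathcal I_b(D)\ \text{ for all }D\succeq0\text{ with }\operatorname{Tr}D\le r^2. \tag{1}
$$

We prove that $\trianglerighteq_\infty$ orders the values $\Phi_a$ and $\Phi_b$ for all $\mathcal S$ and $\psi$, and that $\trianglerighteq_r$ orders the achievable quadratic risks on the ball of radius $r$. Both conditions are also necessary, in the sense of Theorem 4. Neither comparison assumes convexity or requires a formula for the quantities being compared.

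## II. Related works

Gordon's theorem [9] and its extensions in [1] and [14] compare a primary optimization with an auxiliary one. Their two-sided versions need convexity, and one-sided bounds cannot rank two primary optimizations. Bosch [4] recently used overlap synchronization to prove a one-sided matrix Gordon inequality without convexity. The closest comparison between different covariances that we know of is due to Amelunxen, Lotz and Walvin [2]. It concerns single sources and convex cones; see Remark 2.

The comparison of experiments goes back to Blackwell [3], and Hansen and Torgersen [11] treat deterministic linear designs. Our information inequality is an approximate form of the "less noisy" order of Körner and Marton [13]. Work on data mixtures analyzes particular estimators or parameter classes; see, for example, [12] and [22].

Our proofs borrow several tools. Interpolating by adding a Poisson number of constraints comes from diluted spin glasses [8]. The synchronization argument is Panchenko's [18]; see also [16]. Formula (7) below is of Crisanti–Sommers type [5]. Reeves and Pfister [21] related the information in one isotropic measurement to the current mean squared error, and our Lemma 3 is a variant of Reeves's conditional central limit theorem [20]. The use of weak side information to decorrelate a posterior is taken from [15] and [6]. The criterion (1), its sufficiency and its necessity appear to be new.

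## III. Preliminaries

### A. Multi-source Gaussian regression

A *sample from source $\ell$* is a pair $(x,x^T\theta+z)$, where $x\sim\mathcal N(0,\Sigma_\ell)$ and $z\sim\mathcal N(0,1)$ are independent. The covariances and the source of each sample are known. Gaussian noise of variance $\sigma_\ell^2>0$ is covered by replacing $\Sigma_\ell$ with $\Sigma_\ell/\sigma_\ell^2$.

We write $\|u\|_B^2=u^TBu$. Throughout, $L\ge1$ satisfies

$$
\max_\ell\|\Sigma_\ell\|\le L,\qquad \sum_\ell(a_\ell+b_\ell)\le L .
$$

Unless stated otherwise, $C$ denotes a constant that depends only on $L$, and on $r$ when $r$ is finite.

### B. Ghirlanda–Guerra arrays

Consider a bounded symmetric random array $(R_{ij})_{i,j\ge1}$, with entries in $\mathbb R^k$ and a constant diagonal, whose law is invariant under finite permutations of the indices. We call it a *GG array* if, for every $m\ge2$, the conditional law of $R_{1,m+1}$ given $(R_{ij})_{i,j\le m}$ is

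$$
\frac1m\operatorname{Law}(R_{12})+\frac1m\sum_{i=2}^m\delta_{R_{1i}}. \tag{2}
$$

Applying a fixed linear map to the entries preserves this property.

For $J\ge2$, let $(v_{\mathbf u})_{\mathbf u\in\mathbb N^{J-1}}$ be the Ruelle probability cascade with parameters $\zeta_j=j/J$, $1\le j<J$. Write $\mathbf u\wedge\mathbf u'$ for the length of the common prefix of two leaves.

**Theorem 1** (see [17, Theorems 1.7, 2.9, 2.13, 2.14, 2.16, 2.17]). *Let $R$ be a real-valued PSD GG array, and let $0\le q_0\le\dots\le q_{J-1}$.*

1. *Almost surely, $R_{12}\ge0$ and $R_{23}\ge\min(R_{12},R_{13})$.*
2. *Suppose the $q_j$ are bounded and $J^{-1}\sum_j\delta_{q_j}\to\operatorname{Law}(R_{12})$ as $J\to\infty$. If the leaves $\mathbf u^i$ are sampled independently from the cascade, then $(q_{\mathbf u^i\wedge\mathbf u^j})_{i\ne j}$ converges in law to $(R_{ij})_{i\ne j}$.*
3. *Let $(z_{\mathbf u})$ be a centered Gaussian field with covariance $q_{\mathbf u\wedge\mathbf u'}$, independent of the cascade. Let $V_J$ be a concave quadratic and $g\sim\mathcal N(0,1)$. Then $\mathbb E\log\sum_{\mathbf u}v_{\mathbf u}e^{V_J(z_{\mathbf u})}=\mathbb EV_1(\sqrt{q_0}\,g)$, where*
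$$
V_j(z)=\zeta_j^{-1}\log\mathbb E\exp\big(\zeta_jV_{j+1}(z+\sqrt{q_j-q_{j-1}}\,g)\big).
$$

### C. Gaussian channels

Let $\xi$ be a bounded random vector and $Z_s=\sqrt s\,\xi+g$, where $g$ is an independent standard Gaussian vector. Then [10], [19]

$$
\frac{d}{ds}I(\xi;Z_s)=\frac12\mathbb E\operatorname{Tr}\operatorname{Cov}(\xi|Z_s),\qquad
\frac{d}{ds}\mathbb E\operatorname{Tr}\operatorname{Cov}(\xi|Z_s)=-\mathbb E\|\operatorname{Cov}(\xi|Z_s)\|_F^2. \tag{3}
$$

Both identities also hold conditionally on further data, provided $g$ is independent of $\xi$ and those data jointly.

## IV. Main results

For $e\in\mathbb R_+^k$ and $D\succeq0$, put

$$
f(e)=\frac12\sum_{\ell=1}^k(a_\ell-b_\ell)\log(1+e_\ell),\qquad e(D)=(\operatorname{Tr}\Sigma_\ell D)_{\ell\le k}.
$$

**Lemma 1.** *We have $a\trianglerighteq_\infty b$ if and only if $f(e(D+D'))\ge f(e(D))$ for all $D,D'\succeq0$. This relation is unchanged when all sources are multiplied by the same positive number. Every relation $\trianglerighteq_r$ is unchanged when each $\Sigma_\ell$ is replaced by $\Sigma_\ell\otimes I_m$.*

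Our first theorem compares the primary optimizations.

**Theorem 2** (Comparison of primary optimizations). *For each $L$ there is a sequence $\delta_n\to0$ with the following property. Assume $k\le L$, $d\le Ln$ and $a\trianglerighteq_\infty b$. Then, for every nonempty compact subset $\mathcal S$ of the unit ball, every continuous $\psi$ and every $t\in\mathbb R$,*

$$
\mathbb E\Phi_a\ge\mathbb E\Phi_b-\delta_n,\qquad
\mathbb P(\Phi_a<t-\delta_n)\le\mathbb P(\Phi_b<t)+\delta_n .
$$

Large values are the desirable ones here. For example, if $\psi=0$ and $\mathcal S$ is a set of error directions, then $\Phi_a$ measures how well $X_a$ detects the worst of them.

Our second theorem compares the regression problems. For $a\ne0$, let $Y_a^{+N}$ consist of $Y_a$ and $N$ further samples, whose sources are drawn independently with probabilities proportional to $a_\ell$.

**Theorem 3** (Comparison of regression experiments). *Assume $r<\infty$, $k\le n$ and $a\trianglerighteq_r b$, and put $\Delta=k^{1/3}n^{2/3}$. The following hold in every dimension $d$.*

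1. *Let $(U,\theta)$ be any random pair with $\|\theta\|\le r$, independent of the designs and the noise. Then*
$$
I(U;Y_a)\ge I(U;Y_b)-C\Delta .
$$
2. *Let $a\neq0$, $N\ge1$ and $0\preceq B\preceq\sum_\ell a_\ell\Sigma_\ell$. For every estimator $\hat\theta(Y_b)$ there is an estimator $\tilde\theta(Y_a^{+N})$ such that*
$$
\mathbb E_\theta\|\tilde\theta-\theta\|_B^2\le\mathbb E_\theta\|\hat\theta-\theta\|_B^2+C\sqrt{\Delta/N}\qquad\text{for all }\|\theta\|\le r .
$$

If $k=o(n)$, we may choose $\Delta\ll N\ll n$. Then the proportion of extra samples and the error both vanish. Part 2 thus orders the Bayes risks for all priors on the ball, and the minimax risks over all of its subsets. It applies to the estimators of [1] with any losses and regularizer. The admissible matrices $B$ include $\sum_\ell b_\ell\Sigma_\ell$, which gives the prediction error under $b$. They also include a fixed multiple of $I$ whenever $\sum_\ell a_\ell\Sigma_\ell$ is bounded below.

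The criterion cannot be weakened, even if every source receives a small proportion of additional samples.

**Theorem 4** (Necessity). *Fix sources $\Sigma_\ell\in\mathbb R^{p\times p}$ and a positive definite $B\in\mathbb R^{p\times p}$. Suppose $a\trianglerighteq_r b$ fails for some $r<\infty$. Then there are $\epsilon,c>0$ and $m=O(n)$ such that the following hold for the sources $\Sigma_\ell\otimes I_m$, the allocation $a'=a+\epsilon\mathbf 1$ and all large $n$.*

1. *For some compact convex subset $\mathcal S$ of the unit ball and some convex quadratic $\psi$, we have $\mathbb E\Phi_{a'}\le\mathbb E\Phi_b-c$.*
2. *For some $(U,\theta)$ with $\|\theta\|\le r$, we have $I(U;Y_{a'})\le I(U;Y_b)-cn$.*
3. *For some prior on the ball of radius $r$ and the loss $\|\cdot\|_{B\otimes I_m}^2$, the Bayes risk given $Y_{a'}$ exceeds the Bayes risk given $Y_b$ by at least $c$.*

Together with Lemma 1, these theorems give equivalences for the family $\Sigma_\ell\otimes I_m$. In particular, if $a$ is asymptotically as good as $b$ on all convex quadratic problems in this family, then it is as good on all non-convex problems.

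**Remark 1.** Theorem 3 cannot be proved by simulating $Y_b$ from $Y_a$, as in Blackwell's order. Take $\Sigma_1=I_2\otimes I_m$ and $\Sigma_2=\operatorname{diag}(1,2)\otimes I_m$, with $m/n^2\to\infty$. By Corollary 1 below, $a=(2,0)$ dominates $b=(0,1)$. Let $\theta$ be $\mathcal N(0,I_m/m)$ on one of the two blocks and zero on the other. Given $X_a$, the responses are Gaussian, and under either choice their covariance is $2I+o_{\mathbb P}(1)$ in Frobenius norm. Hence $Y_a$ asymptotically cannot identify the block. The data $Y_b$ do identify it, because the empirical variance of their responses tends to $2$ or to $3$.

## V. Applications

### A. Replacing one source by another

**Corollary 1.** *Let $\Sigma_1,\Sigma_2\succ0$, and let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Then $(\rho,0)\trianglerighteq_\infty(0,1)$ if and only if $\rho\ge\max(\lambda_+,\lambda_+/\lambda_-)$.*

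Fisher information only asks for $\rho\ge\lambda_+$. For $\Sigma_1=\operatorname{diag}(1,\kappa)\succeq\Sigma_2=I$, it predicts that one sample of the first source replaces one of the second. The correct number is $\kappa$.

**Remark 2.** Theorem A of [2] shows that the map $\Sigma^{1/2}$ changes the statistical dimension of a convex cone by at most the condition number of $\Sigma$. For non-convex sets, Gaussian width only bounds the true restricted minimum from one side. Theorem 2 compares the true minima. If $I\preceq\Sigma\preceq\kappa I$ and $d=O(n)$, then for every compact subset $\mathcal S$ of the sphere,

$$
\mathbb E\min_{w\in\mathcal S}\tfrac1n\|Gw\|^2\ \ge\ \mathbb E\min_{w\in\mathcal S}\tfrac1n\|G'\Sigma^{1/2}w\|^2-o(1),
$$

where the standard Gaussian matrices $G$ and $G'$ have $\lfloor\kappa n\rfloor$ and $n$ rows.

### B. Pooling and splitting sources

An equal mixture of two sources has the same Fisher information as a single source with their average covariance. In high dimensions the two are not interchangeable, and the conversion costs are asymmetric.

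**Corollary 2.** *Let $0<\gamma<1$, $\Sigma_1=\operatorname{diag}(1+\gamma,1-\gamma)$, $\Sigma_2=\operatorname{diag}(1-\gamma,1+\gamma)$ and $\Sigma_3=I$. Then*

$$
(\tfrac\rho2,\tfrac\rho2,0)\trianglerighteq_\infty(0,0,1)\iff\rho\ge\frac2{1+\sqrt{1-\gamma^2}},
$$

$$
(0,0,\rho)\trianglerighteq_\infty(\tfrac12,\tfrac12,0)\iff\rho\ge\frac{1+\gamma^2}{1-\gamma^2}.
$$

The first cost is always below $2$. The second is unbounded as $\gamma\to1$.

### C. Allocations with the same budget

**Corollary 3.** *Suppose all sources are nonzero, $\sum_\ell a_\ell=\sum_\ell b_\ell$ and $a\trianglerighteq_\infty b$. Then $a$ and $b$ give the same total weight to each class of mutually proportional sources.*

At a fixed budget, a universal improvement can therefore change noise levels, but never the mixture of covariance shapes. For a single shape, $\Sigma_\ell=\Sigma/\sigma_\ell^2$, condition (1) reads

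$$
\sum_\ell\frac{a_\ell-b_\ell}{\sigma_\ell^2+t}\ge0\qquad\text{for all }0\le t\le r^2\|\Sigma\|.
$$

## VI. Conclusion and future work

One matrix function determines when an allocation of Gaussian sources dominates another, both for non-convex least squares problems and for estimation under quadratic loss. Our proof of Theorem 2 gives no rate, and we do not claim that the rates in Theorem 3 are optimal. Theorem 4 chooses the ratio $d/n$. It would be interesting to find the exact criterion when this ratio is prescribed, and to find a counterpart for Gaussian mixture classification.

## Appendix A. Proof of Theorem 2

We begin with a version at positive temperature. For a nonzero, finitely supported positive measure $\pi$ on the unit ball, let

$$
F_a(\pi)=-\log\int e^{-\|X_aw\|^2/2}\,d\pi(w).
$$

**Lemma 2.** *If $k\le L$ and $a\trianglerighteq_\infty b$, then $\mathbb EF_a(\pi)\ge\mathbb EF_b(\pi)-o(n)$, where the error depends only on $L$ and $n$.*

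*Proof.* Suppose not. Then there are $c>0$ and a sequence of instances with $n\to\infty$ and $\mathbb EF_a\le\mathbb EF_b-2cn$. We may assume $k$ is constant, and we pass to subsequences freely. The variance bounds used below are proved in Appendix D.

**1. Fixing the norms.** Divide $[0,L]^k$ into at most $\sqrt n$ cubes of side $\epsilon_n\to0$. Split $\pi=\sum_i\pi_i$ according to the cube containing $(w^T\Sigma_\ell w)_\ell$, discarding zero parts. Then

$$
F_a(\pi)=-\log\sum_ie^{-F_a(\pi_i)}.
$$

This function of the $F_a(\pi_i)$ is nondecreasing and commutes with adding a constant, so it is 1-Lipschitz in the supremum norm. Lemma 4 gives $\mathbb E\max_i|F_a(\pi_i)-\mathbb EF_a(\pi_i)|\le Cn^{3/4}$, and likewise for $b$. Hence, for large $n$, some part satisfies $\mathbb EF_a(\pi_i)\le\mathbb EF_b(\pi_i)-cn$.

Replace $\pi$ by this part, and let $\bar q$ be the upper corner of its cube. On the support of $\pi$, define

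$$
R^\ell(w,w')=w^T\Sigma_\ell w'+(\bar q^\ell-w^T\Sigma_\ell w)\mathbf 1\{w=w'\}.
$$

This kernel is PSD, has constant diagonal $\bar q^\ell$, and is within $\epsilon_n$ of $w^T\Sigma_\ell w'$.

**2. Interpolation.** Enumerate the nonconstant monomials in $R^1/L,\dots,R^k/L$ as $c_1,c_2,\dots$. These are PSD kernels bounded by one. Let $H_j$ be independent centered Gaussian fields with covariances $c_j$, and put $s_j=2^{-j}n^{3/8}$.

For $t\in[0,1]$, let $X^t$ contain an independent Poisson number of rows from each source $\ell$, with mean $n(ta_\ell+(1-t)b_\ell)$. For $\gamma\in[0,3]^{\mathbb N}$, define

$$
F(t,\gamma)=-\log\int\exp\Big(-\tfrac12\|X^tw\|^2+\sum_j\gamma_js_jH_j(w)\Big)d\pi(w).
$$

Write $\langle\cdot\rangle$ for the average over independent draws $w^1,w^2,\dots$ from the associated Gibbs measure.

By Jensen's inequality, the fields change the mean of $F$ by $O(n^{3/4})$. By Lemma 4, replacing the fixed counts by Poisson counts changes it by $O(\sqrt n)$. Differentiating the Poisson weights gives

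$$
\frac1n\partial_t\mathbb EF=\sum_\ell(a_\ell-b_\ell)\Psi_\ell,\qquad
\Psi_\ell=-\mathbb E\log\big\langle e^{-(x_\ell^Tw)^2/2}\big\rangle\in[0,L/2],
$$

where $x_\ell\sim\mathcal N(0,\Sigma_\ell)$ is independent of everything else. Therefore, uniformly in $\gamma$,

$$
\int_0^1\sum_\ell(a_\ell-b_\ell)\Psi_\ell\,dt\le-c+o(1). \tag{4}
$$

**3. The Ghirlanda–Guerra identities.** We follow [17, Section 3.2]. Fix $j$, regard $\varphi=-F$ as a convex function of $\gamma_j$, and put $\bar\varphi=\mathbb E\varphi$. We have

$$
\varphi'=s_j\langle H_j\rangle,\qquad \varphi''=s_j^2\langle(H_j-\langle H_j\rangle)^2\rangle.
$$

Gaussian integration by parts gives $0\le\bar\varphi'\le6s_j^2$ on $[0,3]$. Thus $\int_1^2\mathbb E\langle(H_j-\langle H_j\rangle)^2\rangle\, d\gamma_j\le6$. For $x\in[1,2]$ and $0<h\le1$, convexity also gives

$$
|\varphi'(x)-\bar\varphi'(x)|\le\bar\varphi'(x+h)-\bar\varphi'(x-h)+\frac1h\sum_{y\in\{x-h,x,x+h\}}|\varphi(y)-\bar\varphi(y)|.
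$$

By Lemma 4, the expected integral of the right side over $[1,2]$ is at most $12hs_j^2+C\sqrt n/h$. Taking $h=n^{-1/8}$ shows that

$$
\mathcal E_j:=s_j^{-1}\mathbb E\big\langle|H_j-\mathbb E\langle H_j\rangle|\big\rangle
$$

has average $O_j(n^{-1/8})$ over $(t,\gamma)\in[0,1]\times[1,2]^{\mathbb N}$.

The integrand in (4) is bounded, so it is at most $-c/2$ on a set of parameters whose measure is bounded below. Apply Markov's inequality to $\sum_j2^{-j}\min(1,\mathcal E_j)$. We obtain parameters $(t,\gamma)$, depending on $n$, for which every $\mathcal E_j$ tends to zero and

$$
\sum_\ell(a_\ell-b_\ell)\Psi_\ell\le-c/2. \tag{5}
$$

Let $\chi$ be a function of $w^1,\dots,w^m$ with $|\chi|\le1$. Integrate by parts in $\mathbb E\langle\chi H_j(w^1)\rangle-\mathbb E\langle\chi\rangle\mathbb E\langle H_j\rangle$. Since $c_j$ has a constant diagonal, this gives

$$
\Big|m\,\mathbb E\langle\chi c_j(w^1,w^{m+1})\rangle-\mathbb E\langle\chi\rangle\mathbb E\langle c_j(w^1,w^2)\rangle-\sum_{i=2}^m\mathbb E\langle\chi c_j(w^1,w^i)\rangle\Big|\le\mathcal E_j.
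$$

Along a subsequence, $a$, $b$ and $\bar q$ converge, and the array with entries $(R^\ell(w^i,w^j))_{\ell\le k}$ converges in law to an array $(R_{ij})$. Polynomials are dense in the continuous functions on $[-L,L]^k$, so $R$ is a GG array. From now on, $a,b,\bar q$ and $f$ refer to the limits.

**4. Ordering the overlaps.** Let $\mathcal K_n=\{e(D):D\succeq0\}$ for the $n$-th instance, and let

$$
\mathcal K=\{v:\operatorname{dist}(v,\mathcal K_n)\to0\}.
$$

This is a closed convex cone in $\mathbb R_+^k$. Lemma 1 and continuity give

$$
f(v+v')\ge f(v)\qquad(v,v'\in\mathcal K). \tag{6}
$$

Fix real numbers $y_1,\dots,y_m$. Before the limit, $\sum_{i,j}y_iy_jR(w^i,w^j)$ is within $O(\epsilon_n)$ of $e(uu^T)\in\mathcal K_n$, where $u=\sum_iy_iw^i$. By weak convergence, every point in the support of $\sum_{i,j}y_iy_jR_{ij}$ belongs to $\mathcal K$. Thus $\alpha^TR$ is a real PSD GG array for every $\alpha$ in the dual cone $\mathcal K^*$.

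Take two such arrays, $A=\alpha^TR$ and $A'=\alpha'^TR$. Suppose $A_{12}>A_{13}$ and $A'_{12}<A'_{13}$. Part 1 of Theorem 1, applied to all orderings of the three indices, forces $A_{23}=A_{13}$ and $A'_{23}=A'_{12}$. Then $A+A'$ violates that same statement. The opposite case is symmetric, so almost surely

$$
(A_{12}-A_{13})(A'_{12}-A'_{13})\ge0.
$$

By (2), the law of $(R_{12},R_{13})$ dominates $\frac12\operatorname{Law}(R_{12})^{\otimes2}$. Consequently, for $q,q'$ in the support of $R_{12}$, the numbers $\alpha^T(q-q')$ with $\alpha\in\mathcal K^*$ cannot take both signs. By the bipolar theorem, either $q-q'$ or $q'-q$ lies in $\mathcal K$. Also, $0\le A_{12}\le A_{11}$ shows that $q\in\mathcal K$ and $\bar q-q\in\mathcal K$.

The support of $R_{12}$ is therefore totally ordered by $\mathcal K$. Using the quantiles of the sum of its coordinates, we can write $R_{12}$ in law as $q(T)$, with $T$ uniform on $(0,1)$ and $q(\cdot)$ nondecreasing in this order. Put

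$$
q_{-1}=0,\qquad q_j=q\big((j+\tfrac12)/J\big)\ \ (0\le j<J),\qquad q_J=\bar q.
$$

All increments $\eta_j=q_j-q_{j-1}$, for $0\le j\le J$, lie in $\mathcal K$.

**5. The cost of one row.** Fix $\ell$. With the field $z_{\mathbf u}$ built from the $\ell$-th coordinates $q_j^\ell$, set

$$
M_n=\big\langle e^{-(x_\ell^Tw)^2/2}\big\rangle,\qquad
M^{(J)}=\sum_{\mathbf u}v_{\mathbf u}\,\mathbb E_g\,e^{-(z_{\mathbf u}+\sqrt{\eta_J^\ell}\,g)^2/2}.
$$

The $m$-th moment of each variable equals $\mathbb E\det(I+Q)^{-1/2}$, where $Q$ is the corresponding $m\times m$ covariance array. By Step 3 and part 2 of Theorem 1, both arrays converge in law to $(R^\ell_{ij})_{i,j\le m}$. Thus $M_n$ and $M^{(J)}$, which lie in $(0,1]$, have the same limit law. Their logarithms are bounded in $L^2$ by Jensen's inequality. Hence $\Psi_\ell$ and $\Psi_\ell^{(J)}:=-\mathbb E\log M^{(J)}$ have the same limit.

We evaluate $\Psi_\ell^{(J)}$ by part 3 of Theorem 1. The average over $g$ in $M^{(J)}$ is one more step of the recursion, with $\zeta_J=1$ and $V_{J+1}(z)=-z^2/2$. Every step uses the identity

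$$
\frac1\zeta\log\mathbb E\exp\Big(-\frac{\zeta(z+\sqrt\eta\,g)^2}{2\lambda}\Big)
=-\frac1{2\zeta}\log\frac{\lambda+\zeta\eta}{\lambda}-\frac{z^2}{2(\lambda+\zeta\eta)}.
$$

Writing $p_j=\sum_{i>j}\zeta_i\eta_i\in\mathcal K$, we obtain

$$
\sum_\ell(a_\ell-b_\ell)\Psi_\ell^{(J)}
=\nabla f(p_0)^T\eta_0+\sum_{j=1}^J\frac{f(p_j+\zeta_j\eta_j)-f(p_j)}{\zeta_j}. \tag{7}
$$

Every term on the right is nonnegative by (6). Letting $J\to\infty$ contradicts (5). ∎

*Proof of Theorem 2.* Fix $0<\epsilon<1$ and cover $\mathcal S$ by at most $(3/\epsilon)^d$ closed balls of radius $\epsilon$. In each nonempty intersection with $\mathcal S$, choose a minimizer of $\psi$. Call the resulting set $\mathcal S'$. Restricting to $\mathcal S'$ increases $\Phi_a$ by at most $4\epsilon\|X_a\|^2/n$, whose mean is at most $C\epsilon$.

Fix $\beta\ge1$. Apply Lemma 2 to the sources $\beta\Sigma_\ell$ and the weights $\pi(w)=e^{-\beta n\psi(w)/2}$ on $\mathcal S'$. This is allowed by Lemma 1. For either allocation, $2F/(\beta n)$ lies below the restricted minimum by at most $2\log|\mathcal S'|/(\beta n)$. Therefore

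$$
\mathbb E\Phi_a\ge\mathbb E\Phi_b-C\epsilon-\frac{2L\log(3/\epsilon)}\beta-o(1),
$$

where $o(1)$ depends only on $L,\beta,n$. Send $n\to\infty$, then $\beta\to\infty$, then $\epsilon\to0$. This proves the first inequality.

Both variances are at most $C/n$ by Lemma 4. After enlarging $\delta_n$, Chebyshev's inequality gives $\mathbb P(\Phi_a<\Phi_b-\delta_n)\le\delta_n$ for independent copies. This implies the second inequality. ∎

## Appendix B. Proof of Theorem 3

Let $J_\ell(\nu)$ be the mutual information between $\theta\sim\nu$ and one sample from source $\ell$.

**Lemma 3.** *If $\nu$ is supported on the ball of radius $r$, with mean $\mu$ and covariance $D$, then*

$$
0\le\tfrac12\log(1+\operatorname{Tr}\Sigma_\ell D)-J_\ell(\nu)\le C\big(\|D\|_F^2+\operatorname{Var}_\nu\|\theta-\mu\|_{\Sigma_\ell}^2\big).
$$

*Proof.* Write $\Sigma=\Sigma_\ell$, $u=\theta-\mu$ and $e=\operatorname{Tr}\Sigma D$. Let $p_x$ be the density of $x^Tu+z$ given $x$, and let $\phi_A$ be the density of $\mathcal N(0,A)$. Since $\mathbb E(x^Tu+z)^2=1+e$, the difference in the lemma equals $\mathbb E_x\mathrm{KL}(p_x\|\phi_{1+e})$. In particular, it lies in $[0,C]$.

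Let $R$ be the $2\times2$ Gram matrix, in the inner product $\Sigma$, of two independent copies of $u$. Then $\mathbb ER=eI$, and

$$
V:=\mathbb E\|R-eI\|_F^2\le2\operatorname{Var}\|u\|_\Sigma^2+2L^2\|D\|_F^2.
$$

It suffices to bound the difference by $CV$. By Chebyshev's inequality, the event $A=\{\|u\|_\Sigma^2\le e+\frac14\}$ has $\rho:=\nu(A^c)\le8V$. We may thus assume $\rho\le\frac12$.

Let $p_x^A$ be the density obtained by conditioning $u$ on $A$. For each fixed $u$, we have $\mathbb E_x\mathrm{KL}(\mathcal N(x^Tu,1)\|\mathcal N(0,1+e))\le C$. Convexity of KL and the bound $\mathrm{KL}\le\chi^2$ therefore give

$$
\mathbb E_x\mathrm{KL}(p_x\|\phi_{1+e})\le C\rho+\mathbb E_x\chi^2(p_x^A\|\phi_{1+e})=C\rho+\mathbb E_A\Xi(R)-1.
$$

Here $\mathbb E_A$ conditions both copies on $A$, and

$$
\Xi(R)=\int\frac{\phi_{I+R}(y,y)}{\phi_{1+e}(y)}\,dy
=\sqrt{\frac{1+e}{\det(I+R)\,\big(\mathbf 1^T(I+R)^{-1}\mathbf 1-\frac1{1+e}\big)}}.
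$$

On the convex set $\{R\succeq0:R_{11},R_{22}\le e+\frac14\}$, Cauchy–Schwarz gives

$$
\mathbf 1^T(I+R)^{-1}\mathbf 1\ge\frac4{\mathbf 1^T(I+R)\mathbf 1}\ge\frac1{e+3/4}.
$$

Hence the integral converges there, and the first two derivatives of $\Xi$ are bounded by $C$. Moreover, $\Xi(eI)=1$, $\|\mathbb E_AR-eI\|_F\le C\rho$ and $\mathbb E_A\|R-eI\|_F^2\le4V$. Taylor's theorem gives $\mathbb E_A\Xi(R)-1\le CV$. ∎

*Proof of Theorem 3.* **1.** Put $\Sigma_0=I$, $\omega_0=1$ and $\omega_\ell=a_\ell+b_\ell$. Define

$$
\xi=\big(\theta,(\sqrt{\omega_\ell}\,\theta^T\Sigma_\ell\theta)_{0\le\ell\le k}\big),\qquad
\mathcal V(\nu)=\|D\|_F^2+\sum_{\ell=0}^k\omega_\ell\operatorname{Var}_\nu\|\theta-\mu\|_{\Sigma_\ell}^2.
$$

Then $\|\xi\|\le C$. We have $\operatorname{Var}\|\theta-\mu\|_{\Sigma_\ell}^2\le2\operatorname{Var}(\theta^T\Sigma_\ell\theta)+C\|D\|_F$ and $\|D\|_F\le r^2$. The trace of a $(k+1)\times(k+1)$ matrix is at most $\sqrt{k+1}$ times its Frobenius norm. It follows that

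$$
\mathcal V(\nu)\le C\sqrt k\,\|\operatorname{Cov}_\nu\xi\|_F. \tag{8}
$$

Let $W_t$ consist of independent Poisson numbers of samples, with means $n(ta_\ell+(1-t)b_\ell)$, and let $Z_s=\sqrt s\,\xi+g$. Denote by $\nu$ the posterior of $\theta$ given $(W_t,Z_s)$, and by $\nu'$ its posterior given $(W_t,Z_s,U)$. Their means and covariances are $\mu,D$ and $\mu',D'$.

A new sample is independent of $(W_t,Z_s,U)$ given $\theta$. By the chain rule, a sample from source $\ell$ increases $I(U;W_t|Z_s)$ by $\mathbb E[J_\ell(\nu)-J_\ell(\nu')]$. Differentiating the Poisson weights and using Lemma 3, we get

$$
\frac1n\partial_tI(U;W_t|Z_s)\ge\mathbb Ef(e(D))-\mathbb Ef(e(D'))-C\,\mathbb E[\mathcal V(\nu)+\mathcal V(\nu')]. \tag{9}
$$

To compare the first two terms, define

$$
\Lambda(M)=f(e(M))+\tfrac14L^3(\operatorname{Tr}M-r^2)_+^2,\qquad M\succeq0.
$$

Its gradient is $\frac12(\mathcal I_a-\mathcal I_b)(M)+\frac12L^3(\operatorname{Tr}M-r^2)_+I$. If $\operatorname{Tr}M>r^2$, rescaling $M$ to have trace $r^2$ changes $\mathcal I_a-\mathcal I_b$ by at most $L^3(\operatorname{Tr}M-r^2)$ in operator norm. By (1), the gradient is therefore PSD everywhere, so $\Lambda$ is nondecreasing in the PSD order.

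Set

$$
D^+=D'+(\mu'-\mu)(\mu'-\mu)^T=\mathbb E[(\theta-\mu)(\theta-\mu)^T\mid W_t,Z_s,U].
$$

Given $(W_t,Z_s)$, the variable $\operatorname{Tr}\Sigma_\ell D^+$ has mean $\operatorname{Tr}\Sigma_\ell D$ and variance at most $\operatorname{Var}_\nu\|\theta-\mu\|_{\Sigma_\ell}^2$. The function $\Lambda$ is a sum over $0\le\ell\le k$ of functions of $\operatorname{Tr}\Sigma_\ell M$, whose derivatives are $C\omega_\ell$-Lipschitz. Since $D$ and $D'$ have trace at most $r^2$, monotonicity and Taylor's theorem yield

$$
\mathbb Ef(e(D'))=\mathbb E\Lambda(D')\le\mathbb E\Lambda(D^+)\le\mathbb Ef(e(D))+C\,\mathbb E\mathcal V(\nu).
$$

Thus the right side of (9) is at least $-C\,\mathbb E[\mathcal V(\nu)+\mathcal V(\nu')]$.

By (3), $\int_0^\infty\mathbb E\|\operatorname{Cov}_\nu\xi\|_F^2\,ds\le C$, and the same holds for $\nu'$. Integrate (9) over $t\in[0,1]$ and average over $s\in[0,S]$. Using (8) and Cauchy–Schwarz, we obtain

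$$
\frac1S\int_0^S\big[I(U;W_1|Z_s)-I(U;W_0|Z_s)\big]\,ds\ge-Cn\sqrt{k/S}.
$$

Next, $I(U;W_t|Z_s)-I(U;W_t)=I(U;Z_s|W_t)-I(U;Z_s)$. Both terms on the right lie between $0$ and $I(\theta;Z_s)\le Cs$. Finally, each sample contributes at most $C$ to the information, so replacing the Poisson counts by fixed counts costs at most $C\sum_\ell\sqrt{n\omega_\ell}\le C\sqrt{kn}$. Altogether,

$$
I(U;Y_a)-I(U;Y_b)\ge-C\big(n\sqrt{k/S}+S+\sqrt{kn}\big).
$$

The choice $S=\Delta$ proves part 1.

**2.** First fix a prior on the ball. For data $W$, write $\mathcal R(W)=\mathbb E\|\theta-\mathbb E[\theta|W]\|_B^2$. Take $U=\sqrt\lambda\,B^{1/2}\theta+g$. By (3),

$$
\tfrac\lambda2\mathcal R(W,U)\le I(U;\theta|W)\le\tfrac\lambda2\mathcal R(W).
$$

Since $I(U;W)=I(U;\theta)-I(U;\theta|W)$, part 1 implies

$$
\mathcal R(Y_a,U)\le\mathcal R(Y_b)+C\Delta/\lambda. \tag{10}
$$

We use the extra samples to remove $U$. Let $\mathcal F_j$ consist of $Y_a$ and the first $j-1$ of them. We have $I(U;Y_a^{+N})\le I(U;\theta)\le C\lambda$. By the chain rule, for some $j\le N$ the $j$-th extra sample has information at most $C\lambda/N$ about $U$, given $\mathcal F_j$.

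Now let $\nu,\nu'$ be the posteriors given $\mathcal F_j$ and $(\mathcal F_j,U)$, with means $\mu,\mu'$. Let $P_\nu^\ell$ be the law of a sample from source $\ell$ when $\theta\sim\nu$. The last bound gives

$$
\mathbb E\sum_\ell a_\ell\,\mathrm{KL}(P_{\nu'}^\ell\|P_\nu^\ell)\le C\lambda/N.
$$

For any laws $P,Q$ and statistic $T$, Cauchy–Schwarz and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$ give

$$
(\mathbb E_PT-\mathbb E_QT)^2\le2(\mathbb E_PT^2+\mathbb E_QT^2)\,\mathrm{KL}(P\|Q).
$$

Apply this to $T(x,y)=y\,x^T(\mu'-\mu)$. The difference of its means is $\|\mu'-\mu\|_{\Sigma_\ell}^2$, and its second moments are at most $C\|\mu'-\mu\|_{\Sigma_\ell}^2$. Hence $\|\mu'-\mu\|_{\Sigma_\ell}^2\le C\,\mathrm{KL}(P_{\nu'}^\ell\|P_\nu^\ell)$. Since $B\preceq\sum_\ell a_\ell\Sigma_\ell$,

$$
\mathcal R(Y_a^{+N})\le\mathcal R(\mathcal F_j)=\mathcal R(\mathcal F_j,U)+\mathbb E\|\mu'-\mu\|_B^2\le\mathcal R(Y_a,U)+C\lambda/N.
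$$

Combining this with (10) at $\lambda=\sqrt{\Delta N}$ gives, for every prior,

$$
\mathcal R(Y_a^{+N})\le\mathcal R(Y_b)+C\sqrt{\Delta/N}. \tag{11}
$$

It remains to obtain one estimator for all $\theta$. The laws $P_\theta$ of $Y_a^{+N}$ are mutually absolutely continuous. Estimators with values in the ball form a convex, weakly compact subset $\mathcal T$ of $L^2(P_0;\mathbb R^d)$. The risk at each $\theta$ is convex and norm-continuous on $\mathcal T$, hence weakly lower semicontinuous.

Let $\pi$ range over finitely supported priors on the points of the ball where $\hat\theta$ has finite risk. Fan's minimax theorem [7] allows us to exchange the two operations in

$$
\min_{\tilde\theta\in\mathcal T}\sup_\pi\int\big(\mathbb E_\theta\|\tilde\theta-\theta\|_B^2-\mathbb E_\theta\|\hat\theta-\theta\|_B^2\big)\,d\pi.
$$

Posterior means belong to $\mathcal T$, so (11) bounds this value by $C\sqrt{\Delta/N}$. ∎

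## Appendix C. Proof of Theorem 4

By continuity, there are $D\succ0$ with $\operatorname{Tr}D<r^2$, a unit vector $u$ and $\epsilon>0$ such that

$$
\iota_{a'}:=u^T\mathcal I_{a'}(D)u<\iota_b:=u^T\mathcal I_b(D)u.
$$

Fix a small $\tau>0$, and put $m_1=\lceil\tau n\rceil$, $m_2=\lceil n/\tau^2\rceil$ and $m=m_1+m_2$. In this proof, constants may depend on the fixed data but not on $\tau$, and $n$ is large in terms of $\tau$.

Identify $\mathbb R^p\otimes\mathbb R^m$ with the $p\times m$ matrices, and define

$$
w(\xi,\eta)=\Big[\frac{u\xi^T}{\sqrt n}\ \Big|\ \frac{D^{1/2}\eta}{\sqrt{m_2}}\Big],\qquad \xi\in\mathbb R^{m_1},\ \eta\in\mathbb R^{p\times m_2}.
$$

For $h\in\{a',b\}$, write $X_hw(\xi,\eta)=P\xi+Q\eta$, treating $\eta$ as a vector. A row of $P$ from source $\ell$ is $\mathcal N(0,n^{-1}u^T\Sigma_\ell u\,I_{m_1})$. The matrix $QQ^T$ is a sum of $p$ sample covariance matrices, each formed from $m_2$ independent Gaussian vectors in dimension $O(n)$. Its mean $E$ is diagonal, with entry $\operatorname{Tr}\Sigma_\ell D$ on rows from source $\ell$.

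The singular values of an $M\times M'$ standard Gaussian matrix, $M\ge M'$, lie within $\sqrt{M'}+t$ of $\sqrt M$ with probability at least $1-2e^{-t^2/2}$. This gives

$$
\mathbb E\|P\|^4\le C,\qquad \mathbb E\|QQ^T-E\|^2\le C\tau^2,\qquad
\mathbb E\|P^T(I+E)^{-1}P-\iota_hI\|\le C\sqrt\tau.
$$

By the resolvent identity, $K=P^T(I+QQ^T)^{-1}P$ therefore satisfies

$$
\mathbb E\|K-\iota_hI\|\le C\sqrt\tau. \tag{12}
$$

**1.** Fix $\xi_0$ with $\|\xi_0\|^2=n/4$. Let $\mathcal S=\{w(\xi_0,\eta):\|\eta\|^2\le n/\tau\}$ and $\psi(w(\xi_0,\eta))=\|\eta\|^2/n$. For small $\tau$, this set lies in the unit ball.

Without the constraint on $\eta$, the minimum is $\xi_0^TK\xi_0/n$. Its minimizer satisfies $\|\eta\|^2\le\|P\xi_0\|^2$, so it is feasible with probability tending to one. Both the constrained and the unconstrained values lie in $[0,\|P\|^2/4]$. Hence $\mathbb E\Phi_h=\iota_h/4+O(\sqrt\tau)$, which proves the claim for small $\tau$.

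**2.** Let $\xi,\eta$ be independent standard Gaussians, and set $\theta=w(\xi,\eta)$ and $U=\xi$. By (12),

$$
I(U;Y_h)=\tfrac12\mathbb E\log\det(I+K)=\tfrac{m_1}2\big(\log(1+\iota_h)+O(\sqrt\tau)\big).
$$

This gives a gap proportional to $n$.

We have $\|\theta\|^2\to\tau+\operatorname{Tr}D<r^2$ in $L^2$, so the event $A=\{\|\theta\|\le r\}$ has probability tending to one. Conditioning on $\mathbf 1_A$ changes the information by at most $\log2$. The contribution of $A^c$ is at most $Cn\,\mathbb E[\|\theta\|^2\mathbf 1_{A^c}]=o(n)$. Thus the gap persists when $(U,\theta)$ is conditioned on $A$.

**3.** Use the same Gaussian prior. The posterior covariance of $\xi$ is $(I+K)^{-1}$. Observing $O(n)$ linear measurements reduces the trace of the covariance of $\eta$ by $O(n)$. The Bayes risk is therefore

$$
\frac{u^TBu}{n}\,\mathbb E\operatorname{Tr}(I+K)^{-1}+\operatorname{Tr}BD+O(n/m_2)
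=\operatorname{Tr}BD+\frac{\tau\,u^TBu}{1+\iota_h}+O(\tau^{3/2}).
$$

For small $\tau$, this is larger for $a'$ than for $b$ by a positive constant. Conditioning the prior on $A$ changes each Bayes risk by $o(1)$, because $\mathbb P(A^c)\to0$ and $\mathbb E\|\theta\|^4$ is bounded. ∎

## Appendix D. Concentration

**Lemma 4.** *Let $F$ be $F_a(\pi)$, $F_b(\pi)$ or $F(t,\gamma)$ from Appendix A. Adding one independent row increases $\mathbb EF$ by an amount in $[0,L/2]$, and $\operatorname{Var}F\le Cn$. Also, $\Phi_a$ and $\Phi_b$ have variance at most $C/n$.*

*Proof.* Adding a row $x$ increases $F$ by $-\log\langle e^{-(x^Tw)^2/2}\rangle$, where the Gibbs measure does not depend on $x$. By Jensen's inequality, this lies in $[0,\frac12\langle(x^Tw)^2\rangle]$. Its mean is thus at most $L/2$, and its second moment is at most $L^2$.

Given the fields $H_j$, the variance of $F$ is therefore at most $Cn$. For fixed counts this is the Efron–Stein inequality, and for Poisson counts it is the Poincaré inequality for Poisson processes. Given the rows, the Gaussian Poincaré inequality bounds the variance by $\sum_j\gamma_j^2s_j^2\le3n^{3/4}$. The rows and the fields are independent, so $\operatorname{Var}F$ is at most the sum of these two bounds.

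Adding a row increases $\Phi_a$ by an amount in $[0,(x^Tw')^2/n]$, where $w'$ is a minimizer without that row. The Efron–Stein inequality gives the last claim. ∎

## Appendix E. Applications

*Proof of Lemma 1.* The gradient of $D\mapsto f(e(D))$ is $\frac12(\mathcal I_a-\mathcal I_b)(D)$, which proves the first claim. Multiplying the sources by $\beta$ replaces $\mathcal I_a(D)$ by $\beta\mathcal I_a(\beta D)$. Tensoring replaces it by $\mathcal I_a(D_1)\otimes I_m$, where $D_1$ is the partial trace of $D$. The partial trace maps onto the PSD matrices and preserves the trace. ∎

*Proof of Corollary 1.* Condition (1) says that $\rho\ge\lambda_+(1+\operatorname{Tr}\Sigma_1D)/(1+\operatorname{Tr}\Sigma_2D)$ for all $D\succeq0$. Since $\Sigma_1\preceq\Sigma_2/\lambda_-$, the fraction is at most $\max(1,1/\lambda_-)$. It equals $1$ at $D=0$. It tends to $1/\lambda_-$ along $D=tuu^T$ as $t\to\infty$, where $\Sigma_2u=\lambda_-\Sigma_1u$. ∎

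*Proof of Corollary 2.* Put $x=(D_{11}-D_{22})/(1+\operatorname{Tr}D)$, which ranges over $(-1,1)$. Direct substitution gives

$$
\mathcal I_{(1/2,1/2,0)}(D)=\frac{\operatorname{diag}(h(x),h(-x))}{1+\operatorname{Tr}D},\qquad
\mathcal I_{(0,0,1)}(D)=\frac{I}{1+\operatorname{Tr}D},\qquad
h(x)=\frac{1-\gamma^2x}{1-\gamma^2x^2}.
$$

The only critical point of $h$ in $[-1,1]$ is $x=1/(1+\sqrt{1-\gamma^2})$, where it attains its minimum $(1+\sqrt{1-\gamma^2})/2$. Its supremum is $h(-1)=(1+\gamma^2)/(1-\gamma^2)$. ∎

*Proof of Corollary 3.* For $M\succ0$, apply (1) at $D=tM$, multiply by $t$ and let $t\to\infty$. This gives

$$
T(M):=\sum_\ell\frac{(a_\ell-b_\ell)\Sigma_\ell}{\operatorname{Tr}\Sigma_\ell M}\succeq0.
$$

Since $\operatorname{Tr}MT(M)=\sum_\ell(a_\ell-b_\ell)=0$, we have $T(M)=0$. Thus $T$ vanishes as a rational function on the symmetric matrices. Proportional sources contribute multiples of the same fraction, while different classes have poles on different hyperplanes. The total coefficient of each class must therefore vanish. ∎
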